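\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newtheorem{ex}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Almost every tree shape is identified by the sum of a tree-structured Poisson Markov random field with a generic dependence parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the tree-structured Markov random field with Poisson marginal distributions of C\^ot\'e, Cossette and Marceau, with the same dependence parameter $\alpha$ on every edge. These authors conjectured that the distribution of the sum of the components determines the shape of the tree. A known pair of caterpillars refutes this. We prove that the conjecture nevertheless holds for almost every tree. Suppose that $\alpha$ is transcendental, or that it is rational and some prime divides the numerator of $1-\alpha$ exactly once, as for $\alpha=1/3$. Then the proportion of unlabelled trees with $d$ vertices that are determined, among all trees, by the distribution of the sum tends to one. Equivalently, almost every tree is determined by $d$ numbers: the expected numbers of clusters of each size under bond percolation at one such parameter. It follows that the bivariate subtree polynomial determines almost every tree, whereas the spectrum determines almost none. The proof reads small branches from the $p$-adic roots of one polynomial, and a counting argument turns this partial information into exact identification.
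\end{abstract}

\section{Introduction}

A tree-structured Markov random field (MRF) describes agents whose random behaviors interact along the edges of a tree, such as claims in a portfolio or infections on a computer network. Often only the total matters, or only the total is reported. One would then like to know how much of the network survives aggregation.

\citet{CCM25} introduced a family of such MRFs whose marginal distributions are Poisson and do not depend on the tree. Once the mean and a common dependence parameter $\alpha$ are fixed, the distribution of the sum $M$ of the components depends only on the shape of the tree. \citet{CCM24} used this to rank shapes by the convex order of $M$. They conjectured that distinct shapes always give distinct distributions, noting that this is so for the cospectral trees of \citet{McKay}. We study their question:
\begin{equation}\tag{Q}\label{Q}
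\text{Does the aggregate distribution determine the shape of the tree?}
\end{equation}

The question has a counterpart in graph theory. As $\alpha$ varies, the distribution of $M$ carries the same information as the subtree polynomial of \citet{CG}, which counts subtrees by their numbers of edges and leaves. This polynomial determines the degree sequence and the number of paths of each length \citep{MMW}, as well as the lengths of the pendant paths \citep{Crew}. It does not determine every tree. \citet{EG} found two caterpillars with eleven vertices that share it, and \citet{AMWZ} built arbitrarily large families that do. To our knowledge, reconstruction from this polynomial was known only for special families, such as spiders.

The answer to \eqref{Q} is therefore sometimes negative, and it remains to decide whether this is the exception or the rule. For spectra it is the rule: almost every tree has a cospectral mate \citep{Schwenk,McKay}. We prove the opposite for the aggregate distribution. For every transcendental $\alpha$, and for an explicit dense set of rational values, the distribution of $M$ determines all but a vanishing proportion of the unlabelled trees with $d$ vertices (Theorem~\ref{th:main}). A single value of $\alpha$ suffices, so the invariant is just one polynomial of degree $d$ in one variable.

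For \emph{rooted} trees, polynomials of this kind are complete invariants, because one can factor them recursively \citep{GM,CG,Liu,Burghart}. We borrow that argument in Lemma~\ref{lem:algebra}(a). Without a root, the polynomial is a sum of rooted polynomials and the factorization is lost. Our starting point is that an approximate factorization survives in a $p$-adic metric. We show that many roots of the polynomial of a small branch persist, to high precision, in the polynomial of the whole tree. If two typical trees have the same polynomial, most of the first can then be cut into small branches, each of which can be read from one part of the second. If this happened for many pairs, we could vary two regions of both trees independently. Taking a mixed difference would restore an exact factorization and force the trees to be isomorphic.

We state the main result in Section~\ref{sect:family}, study the roots in Section~\ref{sect:roots}, and answer \eqref{Q} in Section~\ref{sect:identification}. The probabilistic estimates are proved in the appendices.

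\section{The aggregate distribution and its polynomial}
\label{sect:family}

Trees and rooted trees are considered up to isomorphism. Let $B$ be a rooted tree. We write $|B|$ for its number of vertices and $\ell(B)$ for its number of \emph{leaves}, that is, vertices without children. The \emph{fringe subtree} $B[v]$ consists of $v$ and its descendants. The fringe subtrees at the children of the root are the \emph{limbs} of $B$, and $\mathrm{ch}(B)$ is their multiset. A \emph{branch} of an unrooted tree is either component left by deleting an edge, rooted at its endpoint of that edge.

Let $\T$ be a tree with $d\geq2$ vertices, and let $\lambda>0$ and $\alpha\in(0,1)$. Choose a root and give it a Poisson$(\lambda)$ count. Given the count of its parent, each other vertex $v$ receives a count $N_v$ equal to a binomial thinning of the parent's count, with parameter $\alpha$, plus an independent Poisson$(\lambda(1-\alpha))$ variable. This is the field $\mathrm{MPMRF}(\lambda,\alpha,\T)$. \citet{CCM25} show that its distribution does not depend on the root, that each $N_v$ is Poisson$(\lambda)$, and that $M=\sum_vN_v$ satisfies
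\begin{equation}\label{eq:pgf}
\log\E[t^M]=\lambda(\eta_{\mathrm{root}}(t)-1)+\lambda(1-\alpha)\sum_{v\neq\mathrm{root}}(\eta_v(t)-1),
\end{equation}
where $\eta_v(t)=t\prod_w(1-\alpha+\alpha\eta_w(t))$, the product being over the children $w$ of $v$.

Put $y=1-\alpha$. For a rooted tree $B$, define polynomials in $x$ by
\[
R_B=x\prod_{C\in\mathrm{ch}(B)}Q_C,\qquad Q_B=y+R_B,\qquad E_B=y\sum_{v\in B}R_{B[v]}.
\]
For the unrooted tree $\T$, define
\[
F_\T(x)=\sum_{\tau}x^{|\tau|}y^{\partial\tau},
\]
where $\tau$ runs over the nonempty connected vertex sets and $\partial\tau$ is the number of edges with exactly one endpoint in $\tau$. The polynomial $R_B$ is the same sum over the connected sets of $B$ that contain the root.

\begin{lem}\label{lem:law}
The distribution of $M$ determines $(\lambda,\alpha,F_\T)$, and conversely.
\end{lem}

\begin{proof}
Root $\T$. We have $R_{\T[v]}(\alpha t)=\alpha\eta_v(t)$. Sorting connected sets by their vertex nearest to the root turns \eqref{eq:pgf} into
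\[
\log\E[t^M]=\frac{\lambda}{\alpha}\bigl(F_\T(\alpha t)-F_\T(\alpha)\bigr).
\]
This polynomial has degree $d$ and leading coefficient $\lambda\alpha^{d-1}$. Moreover, $\E[M]=\lambda d$ and $F_\T(0)=0$.
\end{proof}

For a given $\alpha$, we call two trees \emph{twins} if they are not isomorphic and have the same polynomial $F$.

\begin{ex}[\citealp{EG}]\label{ex:twins}
Take a path with seven vertices. Attach $0,1,0,2,1$ leaves to its successive interior vertices to form $\T$, and $0,2,1,0,1$ leaves to form $\T'$. These trees are not isomorphic. Put $u=x+y$ and sort connected sets by their intersection with the path. All terms of $F_\T-F_{\T'}$ cancel except
\[
x^3y^2(u-u^2)+x^3y(u^3-u^2)+x^4y(u-u^2)=x^3yu(1-u)(y-u+x)=0.
\]
Hence $\T$ and $\T'$ are twins for every $\alpha$.
\end{ex}

\begin{deff}[Admissible parameter]
A number $\alpha\in(0,1)$ is \emph{admissible} if it is rational and some prime divides the numerator of $1-\alpha$, in lowest terms, exactly once.
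\end{deff}

Admissible values are dense in $(0,1)$. They include $1/4$, $1/3$, $0.4$, $0.6$ and $0.7$, but not $1/2$. A property holds for \emph{almost every tree} if the proportion of unlabelled trees with $d$ vertices that have it tends to one as $d\to\infty$.

\begin{theorem}[Identification]\label{th:main}
Let $\alpha\in(0,1)$ be admissible or transcendental. Almost every tree $\T$ has the following property. If, for some $\lambda,\lambda'>0$, some $\alpha'\in(0,1)$ and some tree $\T'$, the sums of $\mathrm{MPMRF}(\lambda,\alpha,\T)$ and $\mathrm{MPMRF}(\lambda',\alpha',\T')$ have the same distribution, then $\lambda'=\lambda$, $\alpha'=\alpha$, and $\T'$ is isomorphic to $\T$.
\end{theorem}

The proof is completed in Section~\ref{sect:identification}. We first record some consequences.

\begin{cor}\label{cor:main}
Almost every tree is determined, among all trees, by each of the following:
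\begin{enumerate}[label=(\alph*),nosep]
\item the expected numbers of clusters of sizes $1,\dots,d$ in bond percolation with a fixed admissible or transcendental retention probability $\alpha$;
\item its bivariate subtree polynomial;
\item the distribution of the sum in the tree-structured Ising model with Bernoulli$(\pi)$ marginals and edge correlation $\alpha$, for fixed admissible $\alpha$ and fixed transcendental $\pi$.
\end{enumerate}
\end{cor}

\begin{proof}
A connected set $\tau$ is a cluster with probability $\alpha^{|\tau|-1}y^{\partial\tau}$, which gives (a). By Theorem~8 of \citet{AMWZ}, the subtree polynomial determines the number of connected sets with each value of $(|\tau|,\partial\tau)$, and conversely. This gives (b). The model in (c) is obtained by giving the percolation clusters independent Bernoulli$(\pi)$ values. The generating function of its sum is therefore $\E\bigl[\prod_{\tau}(1+\pi(t^{|\tau|}-1))\bigr]$, the product being over the clusters. This is a polynomial in $\pi$ and $t$ with rational coefficients. Since $\pi$ is transcendental, it determines its part linear in $\pi$, and hence the numbers in (a).
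\end{proof}

Part (b) passes to every finer invariant, including the generalized degree polynomial and the chromatic symmetric function; see \citet{MMW} and \citet{AMWZ} for this hierarchy.

By Lemma~\ref{lem:law}, Theorem~\ref{th:main} says that almost every tree has no twin. Twins at a transcendental $\alpha$ have the same $F$ as a polynomial in $x$ and $y$, so they are also twins at $\alpha=1/3$. \emph{From now on, $\alpha$ is a fixed admissible number.}

\begin{lem}\label{lem:algebra}
\begin{enumerate}[label=(\alph*),nosep]
\item The polynomial $Q_B$ is monic of degree $|B|$, is irreducible over $\mathbb{Q}$, and determines $B$.
\item Twins with $d$ vertices have no common branch with more than $d/2$ vertices.
\item Let $w_1,w_2$ be vertices, possibly equal, of a fixed tree. For $i,j\in\{0,1\}$, form $\T^{ij}$ by attaching a branch $W_1^i$ at $w_1$ and a branch $W_2^j$ at $w_2$. Then
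\begin{equation}\label{eq:mixed}
F_{\T^{00}}-F_{\T^{01}}-F_{\T^{10}}+F_{\T^{11}}=(Q_{W_1^0}-Q_{W_1^1})(Q_{W_2^0}-Q_{W_2^1})\;x^k\prod_CQ_C,
\end{equation}
where $k$ is the number of vertices on the path from $w_1$ to $w_2$, and $C$ runs over the branches of the fixed tree hanging from that path.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By induction, $Q_B$ is monic of degree $|B|$, its other coefficients lie in $y\mathbb{Z}[y]$, and $Q_B(0)=y$. Eisenstein's criterion applies at a prime dividing the numerator of $y$ exactly once. Factoring $(Q_B-y)/x$ gives the polynomials of the limbs, and induction recovers $B$.

(b) If an edge separates $\T$ into branches $U$ and $W$, then $F_\T=R_UR_W+E_U+E_W$. Suppose $\T'$ separates into $U$ and $W'$, with $|U|>d/2$ and $F_\T=F_{\T'}$. Then $R_U(R_W-R_{W'})=E_{W'}-E_W$. The right side has degree less than $|U|$, so $R_W=R_{W'}$. By (a), $W=W'$, and the trees are isomorphic.

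(c) The connected sets containing both $w_1$ and $w_2$ contribute $Q_{W_1^i}Q_{W_2^j}x^k\prod_CQ_C$ to $F_{\T^{ij}}$. The others contribute a function of $i$ plus a function of $j$, which cancels.
\end{proof}

\citet{CCM24} stated their conjecture in order to obtain the antisymmetry of their tree-shape order. At admissible $\alpha$, antisymmetry holds on all trees despite Example~\ref{ex:twins}. Their order is generated by moves that re-anchor a branch $W$ and increase $M$ in the convex order. Such a move changes $F$ by $(Q_W-1)(R_{U'}-R_U)$, where $U$ and $U'$ are the two rootings of the remaining tree. In a cycle of moves all the distributions coincide, so $U=U'$ at each move and the shape never changes.

\section{Branch polynomials: a $p$-adic perspective}
\label{sect:roots}

Let $g_n$ and $t_n$ be the numbers of rooted and unrooted trees with $n$ vertices, and put $G(w)=\sum_ng_nw^n$. We use the following classical facts \citep[see][]{Otter,FS}. There is a constant $\rho=0.338\ldots$ such that
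\begin{equation}\label{eq:otter}
g_n\asymp\rho^{-n}n^{-3/2},\qquad t_n\asymp\rho^{-n}n^{-5/2},\qquad G(\rho)=1,\qquad G(w)=w\exp\sum_{i\geq1}\frac{G(w^i)}{i}.
\end{equation}
In particular, $g_n\leq\rho^{-n}$.

Write $y=a/b$ in lowest terms, fix a prime $p$ dividing $b$, and put $z=1/y$. Let $\nu$ be the $p$-adic valuation on $\overline{\mathbb{Q}}_p$, scaled so that $\nu(z)=1$. A number is \emph{integral} if its valuation is nonnegative, and a \emph{unit} if its valuation is zero. For a polynomial $f$ with integral coefficients and integral $\xi,\xi'$, we have $\nu(f(\xi)-f(\xi'))\geq\nu(\xi-\xi')$.

Throughout, $d$ is large. Let $m$ be the least positive integer prime to $p$ with $\rho^m\leq(\log d)^{-5/4}$, and put
\begin{equation}\label{eq:param}
\beta=\rho^m\asymp(\log d)^{-5/4},\qquad\theta=(\log d)^{-1/8},\qquad\Gamma=(\log d)^{3/2}.
\end{equation}
We may assume $m\geq3$ and $\theta<1/3$. Fix a primitive $m$th root of unity $\zeta$, and consider the disc
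\[
\D=\{\xi\in\overline{\mathbb{Q}}_p:\nu(\xi-\zeta)>0\}.
\]
Suppose $f$ has integral coefficients and nonzero reduction. Then $f$ is a unit times a product of factors $x-\omega$, with $\omega$ integral, and $1-x/\omega$, with $\omega$ not integral. Hence its number of roots in $\D$ is the multiplicity of the residue of $\zeta$ in its reduction, and
\begin{equation}\label{eq:rootsum}
\nu(f(\xi))=\sum_{\omega\in\D:\,f(\omega)=0}\nu(\xi-\omega),\qquad\xi\in\D.
\end{equation}
Roots are always counted with multiplicity.

Normalize the branch polynomials by $q_B=z^{\ell(B)}Q_B$. A single vertex has $q_B=1+zx$. Otherwise,
\begin{equation}\label{eq:rec}
q_B=z^{\ell(B)-1}+x\prod_{C\in\mathrm{ch}(B)}q_C.
\end{equation}
Thus $q_B$ has integral coefficients, and it is close to a product when $B$ has many leaves. Let $r(B)$ be the number of fringe subtrees of $B$ that are paths, rooted at an end, whose number of vertices is a multiple of $m$.

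\begin{lem}\label{lem:count}
The polynomial $q_B$ has nonzero reduction and at most $r(B)$ roots in $\D$.
\end{lem}

\begin{proof}
By \eqref{eq:rec}, the reduction is a power of $x$ times one factor $1+x+\dots+x^{k-1}$ for each maximal fringe path, where $k$ is its number of vertices. The residue of $\zeta$ has order $m$. It is a root of this factor only if $m$ divides $k$. Its multiplicity is then the largest power of $p$ dividing $k$, which is at most $k/m$. The path contributes $k/m$ to $r(B)$.
\end{proof}

A few accurate roots suffice to identify a rooted tree. This is the usual Liouville argument with a resultant.

\begin{lem}\label{lem:resultant}
Let $L>0$, and let $\omega_1,\dots,\omega_k\in\D$ satisfy $\nu(\omega_i-\omega_j)<L$ for $i\neq j$. Suppose $kL>2n^2\log_2(2b)$. Then there is at most one rooted tree $B$ with $n$ vertices such that, for every $i$, some root $\xi_i$ of $q_B$ satisfies $\nu(\xi_i-\omega_i)\geq L$.
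\end{lem}

\begin{proof}
Let $B$ and $B'$ be two such trees, with roots $\xi_i$ and $\xi_i'$. The $\xi_i$ are distinct and integral, so $q_B$ is $\prod_i(x-\xi_i)$ times a polynomial with integral coefficients. The same holds for $q_{B'}$. Hence the resultant of $a^nq_B$ and $a^nq_{B'}$ has valuation at least $\sum_i\nu(\xi_i-\xi_i')\geq kL$.

On the other hand, $q_B$ is a sum of at most $2^n$ monomials $z^ex^j$ with $0\leq e\leq n$. So $a^nq_B$ has integer coefficients whose absolute values sum to at most $(2b)^n$. The resultant is thus an integer of absolute value at most $(2b)^{2n^2}$. Since $\nu(p)\leq1$, it must vanish. Lemma~\ref{lem:algebra}(a) gives $B=B'$.
\end{proof}

We now attach roots to certain vertices. Given rooted trees $B_0,A_1,A_2,\dots$, let $B_j$ be obtained from $A_j$ by adding $B_{j-1}$ as one more limb. We call $(B_j)$ the \emph{chain} from $B_0$ with \emph{steps} $A_j$. Every vertex $v$ of a rooted tree $V$ has a chain, formed by the fringe subtrees at $v$ and at its successive ancestors, and ending with $V$.

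\begin{deff}[Marker]
The \emph{marker tree} is the rooted tree with two limbs: a single vertex, and a path with $m$ vertices rooted at an end. A \emph{marker} is a vertex whose fringe subtree is the marker tree.
\end{deff}

Consider a chain from the marker tree $B_0$. The reduction of $q_{B_0}$ is $x(1+x+\dots+x^{m-1})$. Hence $q_{B_0}'(\zeta)$ is a unit, and by Hensel's lemma $q_{B_0}$ has a unique root $\xi_0$ in $\D$, which lies in $\mathbb{Q}_p(\zeta)$. Put
\[
h_j=\ell(B_j)-1,\qquad s_j=x\prod_{C\in\mathrm{ch}(A_j)}q_C,\qquad S_j=s_1\cdots s_j,\qquad S_0=1.
\]
The sequence $h_j$ is nondecreasing and starts at $h_0=1$. By \eqref{eq:rec},
\begin{equation}\label{eq:Phi}
\Phi_j:=\frac{q_{B_j}}{S_j}=q_{B_0}+\sum_{i=1}^j\frac{z^{h_i}}{S_i}.
\end{equation}
We study this function on the set
\[
\D_j=\{\xi\in\D:\nu(S_i(\xi))\leq\theta h_i\text{ for }1\leq i\leq j\}.
\]
For distinct $\xi,\xi'\in\D_j$, the difference quotient of $z^{h_i}/S_i$ has valuation at least $(1-2\theta)h_i>0$. Therefore
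\begin{equation}\label{eq:isometry}
\nu\left(\frac{\Phi_j(\xi)-\Phi_j(\xi')}{\xi-\xi'}-q_{B_0}'(\zeta)\right)>0.
\end{equation}
So $\Phi_j$ is an isometry on $\D_j$, and its derivative there is a unit.

We say that the chain is \emph{stable} at step $0$. Recursively, it is stable at step $j$ if it is stable at step $j-1$ and $\xi_{j-1}\in\D_j$. In that case $q_{B_j}$ has a unique root $\xi_j$ in $\D_j$, and
\begin{equation}\label{eq:move}
\nu(\xi_j-\xi_{j-1})\geq(1-\theta)h_j.
\end{equation}
Indeed, the ball $\{\xi\in\mathbb{Q}_p(\zeta):\nu(\xi-\xi_{j-1})\geq(1-\theta)h_j\}$ lies in $\D_j$, and $\nu(\Phi_j(\xi_{j-1}))\geq(1-\theta)h_j$. By \eqref{eq:isometry}, the map $\xi\mapsto\xi-\Phi_j(\xi)/q_{B_0}'(\zeta)$ is a contraction of this ball, and $\xi_j$ is its fixed point.

A marker $v$ of a rooted tree $V$ is \emph{stable} if its chain is stable at its last step. It then gives a root of $q_V$, denoted by $\xi(v)$. For a fringe subtree $B\neq V$, let $B^+$ be the fringe subtree at the parent of the root of $B$.

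\begin{lem}\label{lem:stable}
Let $v$ be a stable marker of $V$, lying in a fringe subtree $B$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $B\neq V$, some root $\xi$ of $q_B$ satisfies $\nu(\xi-\xi(v))\geq(1-\theta)(\ell(B^+)-1)$.
\item Every other stable marker $w$ in $B$ satisfies $\nu(\xi(v)-\xi(w))\leq\theta|B|$.
\item The sum of $\nu(\xi(v)-\xi(w))$ over all the other stable markers $w$ of $V$ is at most $\theta|V|$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{eq:move}. For (b), let $B_j$ be the first tree in the chain of $v$ that contains $w$. Then $w$ lies in a limb $C$ of $A_j$. Since $\xi(v)\in\D_j$, we have $\nu(q_C(\xi(v)))\leq\theta h_j$. Part (a), applied to $w$, gives $\nu(q_C(\xi(w)))\geq(1-\theta)h_j$. Hence $\nu(\xi(v)-\xi(w))\leq\theta h_j\leq\theta|B|$.

In particular, distinct stable markers give distinct roots of $q_V$. The sum in (c) is therefore at most $\nu(q_V'(\xi(v)))$. If $V=B_k$, then $q_V'(\xi(v))=S_k(\xi(v))\Phi_k'(\xi(v))$, whose valuation is at most $\theta h_k$.
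\end{proof}

Stability fails when the side branches have too many roots near the one being followed. The next proposition says that this is rare. A \emph{random chain} has independent steps with $\Pr(A_j=C)=\rho^{|C|}$ for every rooted tree $C$. This is a probability distribution by \eqref{eq:otter}. Random chains describe a large random tree as seen from one of its vertices, in the manner of \citet{Aldous}.

\begin{prop}\label{prop:stable}
With probability tending to one as $d\to\infty$, the random chain from the marker tree is stable at every step $j$ such that $|B_j|\leq d$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

\section{Tree-shape identification}
\label{sect:identification}

By a \emph{centroid} of $\T$ we mean a vertex whose removal leaves components with fewer than $d/2$ vertices. There is at most one, and we root $\T$ there. A limb of $\T$ is \emph{large} if it has at least $\theta^{1/2}d$ vertices. The stability of a marker always refers to the limb that contains it.

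\begin{deff}[Piece]
Consider the fringe subtrees $B$ of the large limbs that satisfy
\[
d^{1/2}\leq|B|\leq d^{2/3}\qquad\text{and}\qquad|B^+|\geq\Gamma|B|.
\]
Those that are maximal under inclusion are the \emph{pieces} of $\T$.
\end{deff}

The pieces are disjoint. Each hangs from a much larger subtree, so by Lemma~\ref{lem:stable}(a) the roots given by its stable markers persist to a precision far beyond its own size.

\begin{prop}\label{prop:typical}
There is a constant $c_0>0$ with the following property. For every $\varepsilon>0$, there are constants $0<\delta<\kappa<1/8$ and a sequence $\varepsilon_d\to0$ such that, for large $d$, at least $(1-\varepsilon)t_d$ trees with $d$ vertices have a centroid and satisfy the following conditions.
\begin{enumerate}[label=(T\arabic*),nosep]
\item Every branch $B$ with $|B|\geq d^{1/2}$ has at least $c_0|B|$ leaves and at least $c_0\beta|B|$ markers.
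\item The limbs $V$ satisfy $\sum_Vr(V)\leq\theta^{-1/4}\beta d$.
\item The large limbs contain at most $\varepsilon_d\beta d$ markers that are not stable.
\item All but $\varepsilon_dd$ vertices lie in pieces.
\item Some limb contains two disjoint fringe subtrees with at least $4\kappa d$ vertices each. All but $\kappa d$ vertices lie in fringe subtrees whose sizes are in $[\delta d,\kappa d]$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:typical}.
\end{proof}

Fix $\varepsilon$, and call these trees \emph{typical}. All estimates below are uniform over typical trees.

We divide a typical tree $\T'$ into a bounded number of \emph{parts}. Consider its maximal fringe subtrees with at most $\kappa d$ vertices. List those with at least $\delta d$ vertices as $Y_1,\dots,Y_\mu$, so that $\mu\leq1/\delta$, and put $\Pi_j=q_{Y_j}$. Let $\Pi_0$ be the product of the polynomials $q$ of the others. Let $Y_0$ be the rooted tree left by removing $Y_1,\dots,Y_\mu$, together with a record of their sizes and points of attachment. Then $Y_j$ determines $\Pi_j$ for every $j\geq0$. By (T5), every part, including $Y_0$, has at most $\kappa d$ vertices.

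Fix a total order on $\overline{\mathbb{Q}}_p$, so that a root of $\Pi_j$ is specified by its rank, an integer between $1$ and $d$. Put $k(n)=\lceil5n\log_2(2b)/(c_0\Gamma)\rceil$.

\begin{prop}\label{prop:read}
Let $\T$ and $\T'$ be typical trees with $F_\T=F_{\T'}$. All but $o(d)$ vertices of $\T$ lie in pieces $B$ that are \emph{readable}, in the following sense. For some $j\in\{0,\dots,\mu\}$, there are $k(|B|)$ roots of $\Pi_j$ that identify $B$ through Lemma~\ref{lem:resultant}, with $n=|B|$ and $L=c_0\Gamma n/2$.
\end{prop}

\begin{proof}
We first compare the two approximate factorizations. Let $P=x\prod_Vq_V$, the product being over the limbs of $\T$. Separating the connected sets that contain the centroid gives
\[
z^{\ell(\T)}F_\T=P+z^{\ell(\T)}\sum_VE_V.
\]
The coefficients of $E_V$ have valuation at least $-\ell(V)-1$. By (T1), applied to the branch complementary to $V$, we have $\ell(\T)-\ell(V)\geq c_0d/2$. So the coefficients of the last term have valuation at least $c_0d/2-1$. As $P$ has nonzero reduction, $-\ell(\T)$ is the least valuation of a coefficient of $F_\T$. The same holds for $\T'$, and thus $\ell(\T)=\ell(\T')$.

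In the product for $\T'$, apply \eqref{eq:rec} repeatedly to the fringe subtrees with more than $\kappa d$ vertices. By (T1), each term $z^{\ell(B)-1}$ that arises has valuation at least $c_0\kappa d-1$. Put $\Pi=\Pi_0\cdots\Pi_\mu$. It follows that, for some integer $e$, all coefficients of $P-x^e\Pi$ have valuation at least $c_0\kappa d-1$. Every stable marker $v$ of $\T$ gives a root of $P$, so
\begin{equation}\label{eq:small}
\nu(\Pi(\xi(v)))\geq c_0\kappa d-1.
\end{equation}

Next, we match roots. Call a stable marker $v$ \emph{matched} if $\Pi$ has a root $\omega(v)$ with $\nu(\xi(v)-\omega(v))\geq d^{3/4}$. Let $\mathcal{U}$ be the set of unmatched stable markers in one large limb, and suppose it is nonempty. For a root $\omega\in\D$ of $\Pi$, choose $v^*\in\mathcal{U}$ maximizing $\nu(\xi(v^*)-\omega)$. Every other $v\in\mathcal{U}$ satisfies $\nu(\xi(v)-\omega)\leq\nu(\xi(v)-\xi(v^*))$. Lemma~\ref{lem:stable}(c) then gives
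\[
\sum_{v\in\mathcal{U}}\nu(\xi(v)-\omega)\leq d^{3/4}+\theta d.
\]
By Lemma~\ref{lem:count} and (T2), $\Pi$ has at most $\theta^{-1/4}\beta d$ roots in $\D$. Summing over them and using \eqref{eq:rootsum} and \eqref{eq:small}, we obtain
\[
|\mathcal{U}|\,(c_0\kappa d-1)\leq\theta^{-1/4}\beta d\,(d^{3/4}+\theta d).
\]
There are at most $\theta^{-1/2}$ large limbs. Together they contain $O(\theta^{1/4}\beta d)=o(\beta d)$ unmatched stable markers. By (T1), (T3) and (T4), all but $o(d)$ vertices therefore lie in pieces $B$ with at least $c_0\beta|B|/2$ matched markers.

Let $B$ be such a piece, with $n$ vertices. Since $\beta\Gamma\to\infty$ and $n\geq d^{1/2}$, it has at least $(\mu+1)k(n)$ matched markers. For $k(n)$ of them, the roots $\omega(v)$ belong to the same $\Pi_j$. We have $L\leq d^{3/4}$. By Lemma~\ref{lem:stable}(a) and (T1), each such $\omega(v)$ differs from a root of $q_B$ by a number of valuation at least $L$. By Lemma~\ref{lem:stable}(b), their pairwise differences have valuation at most $\theta n<L$. Finally, $k(n)L>2n^2\log_2(2b)$. These are the hypotheses of Lemma~\ref{lem:resultant}.
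\end{proof}

Proposition~\ref{prop:read} does not say where the pieces are attached, and it does not say that they occur in $\T'$. The following counting argument needs neither fact.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We claim that only $o(t_d)$ typical trees have a typical twin. This suffices. A typical tree that has a twin, but no typical twin, shares its polynomial with an atypical tree and with no other typical tree. There are at most $\varepsilon t_d$ such trees. Given the claim, at most $(2\varepsilon+o(1))t_d$ trees have a twin, and $\varepsilon$ is arbitrary.

Suppose the claim fails. Along a sequence of values of $d$, there is then a family of at least $\rho^{-d}\mathrm{e}^{-o(d)}$ pairs $(\T,\T')$ of typical twins, whose first members are all distinct.

\emph{Step 1: fixing the data of small entropy.} Remove the readable pieces from $\T$. This leaves a rooted tree with $o(d)$ vertices, which we call the skeleton, and at most $d^{1/2}$ slots. Record the following data:
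\begin{itemize}[nosep]
\item the skeleton, drawn as a plane tree, and a list of its slots with their positions and sizes;
\item for each slot, the index $j$ and the ranks of the roots of $\Pi_j$ that identify its piece;
\item the number $\mu$ and the sizes $n_0,\dots,n_\mu$ of the parts of $\T'$.
\end{itemize}
There are at most $4^n$ plane trees with $n$ vertices. The record contains $O(d/\Gamma+d^{1/2})=o(d/\log d)$ further integers, each at most $d$. So there are $\mathrm{e}^{o(d)}$ records. We keep the most frequent one, which leaves at least $\rho^{-d}\mathrm{e}^{-o(d)}$ pairs.

Let $X_j$ be the list of the pieces in the slots of index $j$, and let $\sigma_j$ be their total size. The tuple $X=(X_0,\dots,X_\mu)$ determines $\T$, and hence the pair. Moreover, $X_j=f_j(Y_j)$ for a function $f_j$ that depends only on the record. The part $Y_j$ takes at most $\rho^{-n_j}\mathrm{e}^{o(d)}$ values. Thus $X_j$ takes at most $\rho^{-\min(\sigma_j,n_j)}\mathrm{e}^{o(d)}$ values. Comparing with the number of pairs gives $\sum_j\min(\sigma_j,n_j)\geq d-o(d)$. Since $\sum_j\sigma_j\leq d$, we obtain
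\begin{equation}\label{eq:share}
\sigma_j\leq n_j+o(d)\leq\kappa d+o(d),\qquad0\leq j\leq\mu.
\end{equation}

\emph{Step 2: making the dependence mutual.} Put $\gamma=\kappa\delta^2/12$. At most $\rho^{-n_j}\mathrm{e}^{-\gamma d+o(d)}$ values of $X_j$ have more than $\mathrm{e}^{\gamma d}$ preimages under $f_j$. Since $\sum_jn_j=d$, at most $\rho^{-d}\mathrm{e}^{-\gamma d+o(d)}$ pairs involve such a value, and we discard them. Number the preimages of each remaining value, and keep the pairs for which the numbers given to $Y_0,\dots,Y_\mu$ form the most frequent list. Since $\mu+2\leq3/\delta$, at least
\[
\rho^{-d}\mathrm{e}^{-(\mu+2)\gamma d}\geq\rho^{-d}\mathrm{e}^{-\kappa\delta d/4}
\]
pairs remain. For these pairs, $Y_j$ is a function of $X_j$ for every $j$.

\emph{Step 3: varying two regions independently.} Let $W_1$ and $W_2$ be two disjoint fringe subtrees in one limb of $\T$, as in (T5). Their roots lie in the skeleton, and the record determines their sizes. We may thus use the same two skeleton vertices for all pairs. The slots in each $W_i$ have total size at least $4\kappa d-o(d)$. By \eqref{eq:share}, there are distinct nonzero indices $j_1$ and $j_2$ such that, for $i=1,2$, the slots of index $j_i$ in $W_i$ have a total size $u_i\geq\kappa\delta d$. We call these slots the $i$th group.

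Fix the most frequent contents of all the other slots. With $K_i=\rho^{-u_i}\geq\mathrm{e}^{\kappa\delta d}$, at least $K_1K_2\mathrm{e}^{-\kappa\delta d/4}$ pairs remain. Regard them as the edges of a bipartite graph whose two vertex classes are the possible contents of the two groups. These classes have at most $K_1$ and $K_2$ elements. Without a four-cycle, the graph would have at most
\[
K_1\sqrt{K_2}+K_2\leq2K_1K_2\,\mathrm{e}^{-\kappa\delta d/2}
\]
edges \citep{KST}. So it has a four-cycle when $d$ is large.

This gives four pairs $(\T^{ij},\T'^{\,ij})$, $i,j\in\{0,1\}$. In $\T^{ij}$, the branch $W_1$ depends only on $i$, the branch $W_2$ depends only on $j$, and the rest is fixed. By Step~2, the same is true of $\T'^{\,ij}$, with the branches $Y_{j_1}$ and $Y_{j_2}$.

\emph{Step 4: exact factorization.} The two quadruples have the same mixed difference \eqref{eq:mixed}. It is nonzero by Lemma~\ref{lem:algebra}(a), because the four trees $\T^{ij}$ are distinct. In $\T^{00}$, the path joining the points of attachment of $W_1$ and $W_2$ lies in one limb. The branch $U$ that hangs from this path and contains the centroid therefore has more than $d/2$ vertices, and $Q_U$ divides the mixed difference.

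Now use the factorization \eqref{eq:mixed} for the trees $\T'^{\,ij}$. Its first two factors are nonzero and have degree at most $\kappa d$. As $Q_U$ is irreducible, it must equal $Q_C$ for a branch $C$ of $\T'^{\,00}$. Hence $C=U$. The twins $\T^{00}$ and $\T'^{\,00}$ thus have a common branch with more than $d/2$ vertices, contrary to Lemma~\ref{lem:algebra}(b).
\end{proof}

\section{Conclusion}

For an admissible or transcendental dependence parameter, aggregation loses no information about almost every tree shape. The distribution of the sum determines the mean, the dependence parameter and the tree. It therefore determines the joint distribution of the field up to relabelling, and with it every centrality comparison of \citet{CCM24}.

The result has three limits. First, it does not cover the other algebraic values of $\alpha$. For the remaining rational ones, such as $1/2$, the only missing ingredient is Lemma~\ref{lem:algebra}(a). Second, the counting argument uses the uniform distribution on shapes, and we have not proved the analogue for uniform labelled trees. Third, the theorem concerns the exact distribution of $M$. It gives neither an efficient reconstruction algorithm nor a useful bound on the number of observations needed.

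\appendix

\section{Random chains}
\label{app:chains}

In the appendices, $c$ and $C$ denote positive absolute constants that may change from line to line, and $A$ is one step of a random chain. By \eqref{eq:otter},
\begin{equation}\label{eq:tail}
\Pr(|A|>n)\asymp n^{-1/2},\qquad\E[\min(|A|,n)]\leq C\sqrt n.
\end{equation}
The plane trees with $n\geq2$ vertices and $k$ leaves are counted by the Narayana number $\frac1{n-1}\binom{n-1}{k}\binom{n-1}{k-1}\leq\binom nk^2$. Hence there is $c_1>0$ such that
\begin{equation}\label{eq:leaves}
\text{at most $2^n$ rooted trees with $n$ vertices have fewer than $c_1n$ leaves.}
\end{equation}
Since $2\rho<1$, this and \eqref{eq:tail} give $\Pr(\ell(A)>H)\geq cH^{-1/2}$ for $H\geq1$.

Consider a chain from any rooted tree $B_0$. Let $e_i$ be the number of limbs of $A_i$ isomorphic to $B_{i-1}$. The number of vertices of $B_j$ whose chain is $(B_0,\dots,B_j)$ equals
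\[
\Lambda_j=\prod_{i=1}^j(1+e_i).
\]
Removing $l$ limbs isomorphic to $B_{i-1}$ is a bijection from the rooted trees with at least $l$ such limbs onto all rooted trees. In a random chain, the conditional probability of $\{e_i\geq l\}$ given the past is therefore $\rho^{l|B_{i-1}|}\leq\rho^{li}$. With $\Lambda=\lim_j\Lambda_j$, we obtain, uniformly in $B_0$,
\begin{equation}\label{eq:Lambda}
\E[\Lambda^2]\leq\prod_{i\geq1}\Bigl(1+\sum_{l\geq1}(2l+1)\rho^{li}\Bigr)<\infty.
\end{equation}

\begin{lem}\label{lem:wald}
The random chain from the marker tree satisfies $\E\bigl[\sum_{i\geq1:\,h_i\leq H}r(A_i)\bigr]\leq C\beta H$ for all $H\geq1$.
\end{lem}

\begin{proof}
Let $J$ be the first index with $\ell(A_J)>H$. It is geometric, with $\E[J]\leq C\sqrt H$ and $\E[J^2]\leq CH$. Sort the fringe paths counted by $r(A)$ according to their chains. Writing $\E_k$ for the expectation when the chain starts from a path with $km$ vertices, we get
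\[
\E[r(A);\ell(A)\leq H]=\sum_{k\geq1}\rho^{km}\,\E_k\Bigl[\sum_{j\geq0:\,\ell(B_j)\leq H}\Lambda_j\Bigr]\leq\sum_{k\geq1}\beta^k\,\E_k[\Lambda J]\leq C\beta\sqrt H,
\]
by \eqref{eq:Lambda} and the Cauchy--Schwarz inequality. Since $h_i\leq H$ implies $i<J$, the expectation in the lemma is at most $\sum_i\Pr(J\geq i)\,\E[r(A);\ell(A)\leq H]\leq C\beta H$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stable}}
\label{app:stable}

We first show that the root being followed is unlikely to be very close to any prescribed point. We then sum over the roots of the side branches.

Group the steps into blocks $(A_{2i-1},A_{2i})$. A block is a \emph{switch} if its trees have sizes one and two, in either order. Let $\mathcal{G}$ be the $\sigma$-field that records all the steps except for the order within each switch. Given $\mathcal{G}$, these orders are independent and uniform.

The trees of a switch have polynomials $s$ equal to $x$ and $x(1+zx)$, both units on $\D$. They add zero leaves and one leaf, respectively. Reversing the switch in block $i$ changes only the terms of index $2i-1$ in the sequences $(h_j)$ and $(S_j)$. In the definition of $\D_j$, the constraint of that index follows from the preceding one, or is void if $i=1$. Hence every set $\D_j$ is $\mathcal{G}$-measurable. For $j\geq2i$, the reversal changes $\Phi_j$ by
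\begin{equation}\label{eq:switch}
\pm\frac{z^{h_{2i-2}}}{x\,S_{2i-2}}\left(1-\frac{z}{1+zx}\right).
\end{equation}
This term does not depend on the order within the other switches. At $\xi\in\D_j$, its valuation is $h_{2i-2}-\nu(S_{2i-2}(\xi))$.

Call a block \emph{clean} if both its trees have $r=0$. Switches are clean. For an even integer $k_0$, let $\mathcal{R}\in\mathcal{G}$ be the event that $r(A_i)=0$ for all $i\leq k_0$ and that, for every even $k\geq k_0$,
\begin{enumerate}[label=(\roman*),nosep]
\item $|A_1|+\dots+|A_{k+2}|\leq k^3$;
\item the first $k/2$ blocks include a run of consecutive clean blocks that contains at least $10\log_2k$ switches.
\end{enumerate}
Given $\varepsilon>0$, we can choose $k_0$ so that $\Pr(\mathcal{R})\geq1-\varepsilon$ for all large $d$. Indeed, $\Pr(r(A)>0)\leq\Pr(|A|\geq m)\to0$, which handles the first $k_0$ steps. By \eqref{eq:tail} and Markov's inequality for the steps truncated at $2^{3n}$, condition (i) fails for some even $k\in[2^n,2^{n+1})$ with probability at most $C2^{-n/2}$.

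For (ii), list the blocks that are switches or are not clean. For large $d$, the entries of this list are switches independently, each with probability at least $2^{-1/20}$. A block is a switch with probability $2\rho^3$. So the first $\lfloor\rho^3k/2\rfloor$ entries lie among the first $k/2$ blocks, except with probability at most $\mathrm{e}^{-ck}$. Cut these entries into consecutive groups of $\lceil10\log_2k\rceil$. Each group consists of switches with probability at least $k^{-1/2}/2$. Thus (ii) fails at $k$ with probability at most $\mathrm{e}^{-ck}+\exp(-c\sqrt k/\log k)$. Both bounds are summable.

We claim that, on $\mathcal{R}$, for every $\mathcal{G}$-measurable point $\omega$ and every even $k$ with $k_0\leq k\leq j$,
\begin{equation}\label{eq:anti}
\Pr\bigl(\text{stable at step }j\text{ and }\nu(\xi_j-\omega)>k^3\mid\mathcal{G}\bigr)\leq k^{-10}.
\end{equation}
Fix the orders of the switches outside the run given by (ii). Take two different choices of orders within the run, both stable at step $j$. Let $\Phi,\tilde\Phi$ be the corresponding functions \eqref{eq:Phi}, and $\xi,\tilde\xi\in\D_j$ their roots. Along the run, $\nu(S_i(\xi))$ is constant and each switch adds a leaf. So the terms \eqref{eq:switch} of its switches have distinct valuations at $\xi$, all at most $h_k\leq k^3$. By \eqref{eq:isometry},
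\[
\nu(\xi-\tilde\xi)=\nu(\tilde\Phi(\xi))=\nu(\tilde\Phi(\xi)-\Phi(\xi))\leq k^3.
\]
At most one of the at least $k^{10}$ choices therefore realizes the event in \eqref{eq:anti}. This proves the claim.

We continue on $\mathcal{R}$. Let $i$ be an index with $r(A_i)>0$, and let $k_i\geq k_0$ be the largest even integer below $i$. The step $A_i$ is not in a switch, so $s_i$ and $h_i$ are $\mathcal{G}$-measurable. For each root $\omega\in\D$ of $s_i$, put
\[
Z_{i,\omega}=\min\bigl(\nu(\xi_{i-1}-\omega),\,k_i^3\bigr)
\]
if the chain is stable at step $i-1$, and $Z_{i,\omega}=0$ otherwise. For large $k_0$, \eqref{eq:anti} gives
\begin{equation}\label{eq:mean}
\E[Z_{i,\omega}\mid\mathcal{G}]\leq k_0^3+\sum_{k\geq k_0}(k+2)^3k^{-10}\leq2k_0^3.
\end{equation}
By Lemma~\ref{lem:count} and (i), $s_i$ has at most $r(A_i)\leq|A_i|\leq k_i^3$ roots in $\D$. By \eqref{eq:anti} again, the conditional probability that the truncation changes some $Z_{i,\omega}$ is at most $2\sum_{k\geq k_0}k^{-7}$. This is at most $\varepsilon$ for large $k_0$.

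Suppose that the truncation changes nothing, and that stability first fails at a step $j$ with $|B_j|\leq d$. Then $\nu(S_j(\xi_{j-1}))>\theta h_j$. For $i<j$, \eqref{eq:move} gives
\[
\nu(\xi_{j-1}-\xi_{i-1})\geq(1-\theta)h_i>\nu(s_i(\xi_{i-1})),
\]
so $\nu(s_i(\xi_{j-1}))=\nu(s_i(\xi_{i-1}))$. By \eqref{eq:rootsum}, $\sum_{i\leq j}\sum_\omega Z_{i,\omega}>\theta h_j$. Hence, for some power of two $H\leq2d$,
\[
\sum_{i:\,h_i\leq H}\ \sum_\omega Z_{i,\omega}>\theta H/2.
\]
By \eqref{eq:mean} and Lemma~\ref{lem:wald}, the left side has expectation at most $Ck_0^3\beta H$ on $\mathcal{R}$. Markov's inequality and a sum over $H$ bound the probability of failure by
\[
2\varepsilon+Ck_0^3\,\frac{\beta\log d}{\theta}.
\]
The second term tends to zero by \eqref{eq:param}, and $\varepsilon$ is arbitrary.\hfill$\square$

\section{Proof of Proposition~\ref{prop:typical}}
\label{app:typical}

Let $\T$ be uniform among the $t_d$ trees. At most $g_{d/2}^2=o(t_d)$ trees have no centroid. At most $\sum_{n\geq\sqrt d}d\,g_ng_{d-2n}\leq d^2\rho^{\sqrt d-d}=o(t_d)$ trees have a centroid and two isomorphic fringe subtrees with at least $\sqrt d$ vertices. We exclude both kinds of trees, and all expectations below are restricted to the others.

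\paragraph{Leaves and markers.}
Put $\psi(w)=w\exp\sum_{i\geq2}G(w^i)/i$. This function is smooth near $\rho$, and $\mathrm{e}\,\psi(\rho)=1$ by \eqref{eq:otter}. For a small absolute constant $c_2>0$, the number $w=\rho(1+c_2\beta)$ thus satisfies $\mathrm{e}\,\psi(w)\leq1+w^{m+2}/2$. Give a rooted tree $B$ with $f$ markers the weight $w^{|B|}2^{-f}$, and let $I_n$ be the total weight of the rooted trees with at most $n$ vertices.

We show that $I_n\leq1$. For $n\leq m+1$, we have $I_n\leq(1+c_2\beta)^{m+1}\Pr(|A|\leq m+1)\leq1$ for large $d$, by \eqref{eq:tail} and since $m\beta=o(m^{-1/2})$. The weight of a tree is $w$ times the product of the weights of its limbs, except for the marker tree, whose weight is halved. So for $n\geq m+2$, by induction,
\[
I_n\leq\psi(w)\,\mathrm{e}^{I_{n-1}}-w^{m+2}/2\leq1.
\]
Consequently, at most $2^{c_2\beta n/2}w^{-n}\leq\rho^{-n}\mathrm{e}^{-c\beta n}$ rooted trees with $n$ vertices have fewer than $c_2\beta n/2$ markers. A given rooted tree with $n$ vertices is a branch of at most $g_{d-n}\leq\rho^{n-d}$ trees. Summing over $n\geq\sqrt d$, and using \eqref{eq:leaves} in the same way, shows that (T1) holds with probability $1-o(1)$ for $c_0=\min(c_1,c_2/2)$.

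\paragraph{Small limbs.}
For $1/d\leq\gamma\leq1/10$, we claim that
\begin{equation}\label{eq:smalllimbs}
\E[\text{number of vertices in limbs of size at most }\gamma d]\leq Cd\sqrt\gamma.
\end{equation}
Let $|B|=n\leq\gamma d$. If $\T$ has at least $l$ limbs isomorphic to $B$, removing $l$ of them leaves a rooted tree with $d-ln$ vertices whose limbs are smaller than $d/2$. If $ln\leq d/5$, these limbs can be divided into two groups, each of total size at least $d/8$. By \eqref{eq:otter}, there are at most $Cd^{-2}\rho^{ln-d}$ such rooted trees, so the event has probability at most $C\sqrt d\,\rho^{ln}$. These cases contribute at most
\[
C\sqrt d\sum_{n\leq\gamma d}ng_n\sum_{l\geq1}\rho^{ln}\leq Cd\sqrt\gamma.
\]
If $ln>d/5$, then $(l-1)n>d/10$ and $g_ng_{d-ln}\leq\rho^{d/10-d}$. These cases contribute an exponentially small amount. This proves \eqref{eq:smalllimbs}.

\paragraph{From trees to random chains.}
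Fix a rooted tree $B_0$ and a set $\mathcal{A}$ of finite chains from $B_0$. Consider the vertices of $\T$ that lie in a limb with at least $\sqrt d$ vertices, and whose chain in that limb has an initial segment in $\mathcal{A}$. Their expected number is at most
\begin{equation}\label{eq:transfer}
Cd\,\rho^{|B_0|}\,\Pr(\text{the random chain from $B_0$ has an initial segment in }\mathcal{A})^{1/2}.
\end{equation}
To see this, stop each chain at the first $j$ such that $|B_j|\geq\sqrt d$ and an initial segment in $\mathcal{A}$ has occurred. For the vertices considered, this happens with $|B_j|<d/2$. At most $g_{d-|B_j|}\leq Cd\rho^{|B_j|}t_d$ trees have $B_j$ as a fringe subtree. It occurs only once in each, and it contains $\Lambda_j$ vertices with the given chain. Now $\rho^{|B_j|-|B_0|}$ is the probability of the stopped chain, and distinct stopped chains are disjoint events. Summing over them, and using \eqref{eq:Lambda} and the Cauchy--Schwarz inequality, gives \eqref{eq:transfer}.

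Take for $B_0$ a path with $km$ vertices, bound the probability by one, and sum over $k$. With \eqref{eq:smalllimbs}, this gives $\E[\sum_Vr(V)]\leq C\beta d+Cd^{3/4}$. So (T2) holds with probability $1-o(1)$. Take for $B_0$ the marker tree. By Proposition~\ref{prop:stable}, the expected number of markers in large limbs that are not stable is $o(\beta d)$. So (T3) holds with probability $1-o(1)$ if $\varepsilon_d\to0$ slowly enough.

For the last two conditions, we sum \eqref{eq:transfer} over all $B_0$. By Jensen's inequality, the resulting bound is $Cd$ times the square root of the probability of the event when $B_0$ is itself distributed as $A$. The sizes $0,|B_0|,|B_1|,\dots$ then form a renewal process with steps distributed as $|A|$. Let $\mathsf{U}(n)$ be its expected number of points in $[0,n]$. Waiting for a step larger than $n$ shows that $\mathsf{U}(n)\leq1/\Pr(|A|>n)$. Wald's identity gives $n\leq\mathsf{U}(n)\,\E[\min(|A|,n)]$. So $\mathsf{U}(n)\asymp\sqrt n$, and for $n'\geq2n$,
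\begin{equation}\label{eq:skip}
\Pr(\text{the process jumps over }[n,n'])\leq\mathsf{U}(n)\Pr(|A|>n'-n)\leq C\sqrt{n/n'}.
\end{equation}

\paragraph{Pieces.}
Call a step a \emph{gap} if it goes from a point $n\in[d^{1/2},d^{2/3}]$ to a point at least $\Gamma n$. If a vertex of a large limb lies in no piece, its chain exceeds the size $d^{2/3}$ without a gap. We show that this event has probability $o(1)$ for the renewal process.

By \eqref{eq:skip}, the process visits $[d^{1/2},d^{7/12}]$ with probability $1-o(1)$. From a point $n\in[d^{1/2},d^{2/3}/2]$, run it until it exceeds $2n$, and call this a trial. With probability at least $\mathsf{U}(n)\Pr(|A|>2\Gamma n)\geq c/\sqrt\Gamma$, the last step of the trial is a gap. A trial without a gap ends below $2\Gamma n$. To avoid gaps, the process must therefore fail at least $c\log d/\log\Gamma$ successive trials. This has probability at most
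\[
\exp\Bigl(-\frac{c\log d}{\sqrt\Gamma\,\log\Gamma}\Bigr)=o(1).
\]
By \eqref{eq:transfer}, and by \eqref{eq:smalllimbs} with $\gamma=\theta^{1/2}$, the expected number of vertices outside the pieces is $o(d)$. So (T4) holds with probability $1-o(1)$ if $\varepsilon_d\to0$ slowly enough.

\paragraph{Large fringe subtrees.}
Fix small constants $\gamma\leq\gamma'/2$. A vertex that lies in no fringe subtree with size in $[\gamma d,\gamma'd]$ is the centroid, or lies in a limb smaller than $\gamma d$, or has a chain whose sizes jump over this interval. By \eqref{eq:smalllimbs}, \eqref{eq:transfer} and \eqref{eq:skip}, the expected number of such vertices is at most $Cd(\gamma/\gamma')^{1/4}$.

We now make three successive choices. By Markov's inequality, each can be made so that its conclusion fails with probability at most $\varepsilon/4$. Using \eqref{eq:smalllimbs}, choose $\gamma_1$ so that some limb $V$ has at least $\gamma_1d$ vertices. Choose $\kappa$ so that all but $\gamma_1d/4$ vertices lie in fringe subtrees with sizes in $[4\kappa d,\gamma_1d/4]$. The maximal such subtrees are disjoint, and $V$ contains at least two of them. Finally, choose $\delta$ so that all but $\kappa d$ vertices lie in fringe subtrees with sizes in $[\delta d,\kappa d]$. This gives (T5).\hfill$\square$

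\end{document}
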